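\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\ep}{\varepsilon}

\title{\bf Spatio-Temporal Communication Compression in\\
Distributed Primal-Dual Flows without Gain Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns primal-dual flows whose nodes communicate through spatio-temporal (ST) compressors. The known guarantees, due to Ren et al., require common gains that are small relative to constants of the compressor, the graph and the costs. We first show that small gains do not suffice for the whole ST class: one continuous ST compressor makes their error state flow diverge. We then prove two results in which the gains are chosen without knowing the compressor. For direct scalarized compression and $\mu_0$-strongly convex local costs, the gains that work for all graphs and all persistently exciting compressors are exactly those with $\beta^2\le\alpha\eta\mu_0$. Our main result is an error state flow with no parameter to tune. Each node may use any ST compressor, broadcasts one compressed signal and nothing else, and sets its gain from its own motion. Local costs may be nonconvex. If their sum is convex, the nodes converge to a common minimizer with objective error at most $t^{-1+o(1)}$. If the sum satisfies the Polyak--\L ojasiewicz inequality, the same flow converges exponentially.
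\end{abstract}
{\bf keywords}: Communication compression; distributed optimization; adaptive gains; exponential convergence

\section{Introduction}

Networks of sensors, vehicles and processors often have to minimize a sum of private costs by exchanging messages between neighbors. Primal-dual flows do this with one transmitted vector per node. They combine a consensus term, a local gradient and an integrator that removes the steady-state bias \cite{KCM}.

When the vector is long, it must be compressed. Compressing the difference between a state and its public copy preserves linear convergence for consensus \cite{Choco} and for primal-dual methods under the Polyak--\L ojasiewicz (PL) inequality \cite{Yi}. Wider error models are treated in \cite{Unified}. Ren, Wang, Yuan, Su and Shi \cite{Ren} introduced ST compressors, which are defined by the exponential stability of $\dot e=-\mathcal C(e,t)$ and need not be accurate at any given instant. Their Theorem~1 treats linear compressors applied directly to the state. Their Theorem~2 treats general ST compressors applied to an error state. Both assert convergence for a convex sum and exponential convergence for a strongly convex sum. Observer-based and discrete-time versions appear in \cite{RenExt}, and \cite[Chapter~6]{Book} is a recent account.

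In these results all nodes share the same small gains. To select them one needs the spectrum of the graph, constants of all the costs, and constants of the compressor. A separate line of work removes such knowledge from decentralized methods with exact communication \cite{KSG,CKS}. Under ST compression, a node that wants to change the common gain has only a channel of unknown speed on which to say so. To our knowledge, no earlier method converges exponentially over such channels without tuning.

We obtain three results.
\begin{itemize}
\item Theorem~2 of \cite{Ren} fails for some ST compressors, so its flow has to be modified to cover the class (Proposition~\ref{prop}).
\item For the unmodified direct flow with scalarized compressors and strongly convex local costs, we find the exact set of gains that work for every graph and compressor (Theorem~\ref{thm1}).
\item Our main result, Theorem~\ref{thm2}, gives both conclusions of \cite[Theorem~2]{Ren} for the entire ST class, with no tuning and no additional messages. It also allows a different compressor at each node, balanced directed graphs and nonconvex PL sums, and it gives a rate in the convex case.
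\end{itemize}
The nodes in Theorem~\ref{thm2} never negotiate a gain. A node lowers its gain only after it has moved a lot, so nodes with larger gains have moved little. They pin the remaining nodes, and a pinned network with small gains is stable whatever the curvature of the costs.

Several ingredients are borrowed. Switching a gain when a monitored integral reaches a threshold is classical in adaptive control \cite{FB}. The observer form of our flow is that of \cite{RenExt}. Holding the compressor input is a continuous-time relative of the repeated compression in \cite{HCYY}. For convex sums we use the mean-width argument for gradient curves \cite{MP,DDDL}. The storage function for Theorem~\ref{thm1} is of Zames--Falb type \cite{ZF}. The closest passivity analysis we know is \cite{LCH}, for uncompressed flows on switching graphs.

Section~\ref{sec2} sets up the problem, Section~\ref{sec3} states the theorems, Section~\ref{sec4} gives examples and Section~\ref{sec5} concludes. The proofs are in the Appendix.

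{\bf Notation.} Norms are Euclidean, and bold letters stack node variables. For $\xb\in\R^{nd}$ we write $\bar x=\frac1n\sum_ix_i$ and $\xb_\perp=\xb-\mathbf 1_n\otimes\bar x$. Differential relations hold almost everywhere.

\section{Problem Formulation}\label{sec2}

\subsection{Distributed Optimization}

The nodes $\mathrm V=\{1,\dots,n\}$, $n\ge2$, seek a minimizer of $f=\sum_if_i$, where only node $i$ knows $f_i:\R^d\to\R$. Node $i$ hears node $j$ when the weight $a_{ij}$ is positive. Let $L$ be the Laplacian of these weights and $\Lb=L\otimes\mathbf I_d$.

\begin{assumption}\label{ass}
i) Each $\nabla f_i$ is $L_f$-Lipschitz, and $f$ attains its minimum $f^*$ on a nonempty set $\mathcal S$.
ii) The graph is strongly connected and balanced, that is, $\mathbf 1_n^\top L=0$.
\end{assumption}

Part ii) includes all connected undirected graphs. It gives $\zb^\top\Lb\zb\ge\lambda_2\|\zb_\perp\|^2$, where $\lambda_2>0$ is the second smallest eigenvalue of $(L+L^\top)/2$. We say that $f$ is $\mu$-PL, with $\mu>0$, if $\|\nabla f\|^2\ge2\mu(f-f^*)$ everywhere. Every $\mu$-strongly convex function is $\mu$-PL.

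\subsection{Distributed Primal-Dual Algorithm}

The flows of \cite{Ren} have gains $\alpha,\beta,\eta>0$ and can be written as
\begin{equation}\label{pd}
\dot x_i=-\alpha\sum_jL_{ij}x_{j,c}-\beta v_i-\eta\nabla f_i(x_i),\qquad
\dot v_i=\beta\sum_jL_{ij}x_{j,c},\qquad \sum_iv_i(0)=0.
\end{equation}
Direct compression takes $x_{i,c}=\mathcal C(x_i,t)$. Error state compression takes
\begin{equation}\label{err}
x_{i,c}=\sigma_i+q_i,\qquad \dot\sigma_i=q_i=\mathcal C(x_i-\sigma_i,t),\qquad\sigma_i(0)=0.
\end{equation}

\subsection{Communication Compressors}

\begin{definition}[\cite{Ren}]\label{def}
A map $\mathcal C:\R^d\times\R_+\to\R^d$ is an ST compressor if there are $M\ge1$ and $b,L_c>0$ with the following properties.
\begin{itemize}
\item[i)] The system $\dot e=-\mathcal C(e,t)$ has a forward complete solution from every initial time and state, and all solutions obey $\|e(t)\|\le Me^{-b(t-s)}\|e(s)\|$ for $t\ge s$.
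\item[ii)] $\|\mathcal C(e,t)\|\le L_c\|e\|$ for all $e$ and $t$.
\end{itemize}
\end{definition}

Solutions are locally absolutely continuous. For discontinuous maps one may use Filippov solutions, in which case $\mathcal C(e(t),t)$ stands for $-\dot e(t)$. The class contains the contractive compressors, such as Top-$k$. It also contains the scalarized compressors $\psi(t)\psi(t)^\top e$ with $\psi$ bounded, piecewise continuous and persistently exciting (PE). Here PE means $\int_t^{t+T}\psi\psi^\top\ge\kappa\mathbf I_d$ for some $T,\kappa>0$ and all $t$.

\begin{proposition}\label{prop}
Let $n=2$, $d=1$, $a_{12}=a_{21}=\frac12$ and $f_1(x)=f_2(x)=x^2/2$. There is a continuous ST compressor such that, whenever $0<\beta,\eta\le\alpha\le10^{-3}$, Flow \eqref{pd}--\eqref{err} has a solution with $x_1(t)\to\infty$.
\end{proposition}

\begin{remark}\rm
The gain conditions of \cite[Theorem~2]{Ren} are upper bounds, so Proposition~\ref{prop} contradicts that theorem in its full generality. Its proof uses a converse Lyapunov theorem that requires a bounded Jacobian, which Definition~\ref{def} does not supply. This objection does not apply to scalarized or contractive compressors.
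\end{remark}

\section{Main Results}\label{sec3}

\subsection{Distributed Primal-Dual Flow with Direct State Compression}

In this subsection the graph is undirected. Each link may have its own bounded, piecewise continuous vector $\psi_{ij}(t)=\psi_{ji}(t)$, and it carries one scalar in each direction. Define the positive semidefinite matrix $\mathcal L(t)$ by
$(\mathcal L(t)\xb)_i=\sum_ja_{ij}\psi_{ij}\psi_{ij}^\top(x_i-x_j)$, and consider
\begin{equation}\label{direct}
\dot x_i=-\alpha(\mathcal L(t)\xb)_i-\beta v_i-\eta\nabla f_i(x_i),\qquad
\dot v_i=\beta(\mathcal L(t)\xb)_i,\qquad\sum_iv_i(0)=0.
\end{equation}
We call the links \emph{jointly exciting} if $\int_t^{t+T}\zb^\top\mathcal L(s)\zb\,ds\ge\kappa\|\zb_\perp\|^2$ for some $T,\kappa>0$ and all $t,\zb$. A common PE vector $\psi_{ij}=\psi$ has this property, and \eqref{direct} is then the direct flow of \cite{Ren}.

\begin{theorem}\label{thm1}
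Fix $\alpha,\beta,\eta,\mu_0>0$ and any connected undirected graph.
\begin{itemize}
\item[i)] Let $\beta^2\le\alpha\eta\mu_0$. For all jointly exciting links and all $\mu_0$-strongly convex $f_i$ with Lipschitz gradients, every $x_i(t)$ in \eqref{direct} converges exponentially to the minimizer of $f$.
\item[ii)] Let $\beta^2>\alpha\eta\mu_0$ and $d\ge2$. There is a common periodic PE vector $\psi$ for which \eqref{direct}, with $f_i(x)=\frac{\mu_0}2\|x\|^2$, has a solution with $\xb$ unbounded.
\end{itemize}
\end{theorem}

The threshold does not involve the graph, the compressor or $L_f$. Unlike \cite[Theorem~1]{Ren}, however, this result needs each local cost to be strongly convex. The next one has no such restriction.

\subsection{Self-Tuning Primal-Dual Flow with Error State Compression}

Node $i$ has its own compressor $\mathcal C_i$ and its own gain $\ep_i(t)$. It runs
\begin{equation}\label{flow}
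\begin{aligned}
\dot\sigma_i&=q_i=\mathcal C_i\big(x_i(h_{i,l})-\sigma_i,\,t\big),\qquad t\in[h_{i,l},h_{i,l+1}),\\
\dot x_i&=-\ep_i\textstyle\sum_jL_{ij}\sigma_j-\ep_i^3\big(v_i+\nabla f_i(x_i)\big),\\
\dot v_i&=\textstyle\sum_jL_{ij}\sigma_j,
\end{aligned}
\end{equation}
with $\sigma_i(0)=0$, $\sum_iv_i(0)=0$ and arbitrary $x_i(0)$. As in \eqref{err}, only $q_i$ is broadcast. Node $i$ obtains $\sum_jL_{ij}\sigma_j$ by integrating $\sum_jL_{ij}q_j$. Two private rules complete the flow.

\emph{Sampling rule.} Set $h_{i,0}=0$. The time $h_{i,l+1}$ is the first $t\ge h_{i,l}+1$ at which
\[
\|x_i(h_{i,l})-\sigma_i(t)\|\le\tfrac12\|x_i(h_{i,l})-\sigma_i(h_{i,l})\|.
\]

\emph{Gain rule.} Each node starts at level $1$ and uses $\ep_i=2^{-k}$ while at level $k$. It moves to level $k+1$ when $\int\omega_k(t)\|\dot x_i(t)\|\,dt$, taken from its entry into level $k$, reaches $1$. The weight is
\begin{equation}\label{weight}
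\omega_k(t)=\begin{cases}1/N_k,&t<T_k,\\ e^{\gamma_kt},&t\ge T_k,\end{cases}
\qquad N_k=\exp(2^k),\quad\gamma_k=16^{-k},\quad T_k=64^k\,k!.
\end{equation}
Thus a node halves its gain if it travels too far or settles too slowly. The numbers in \eqref{weight} are the same for every problem. Sampling times and levels are never transmitted.

Let $g_i=\nabla f_i(x_i)$, and measure the initial condition by
\[
R=2+\|\xb(0)\|+\|\vb(0)+\mathbf g(0)\|+\operatorname{dist}(\bar x(0),\mathcal S).
\]

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass} hold, and let every $\mathcal C_i$ satisfy property i) of Definition~\ref{def} with constants $M,b$. Then solutions of Flow \eqref{flow} exist for all $t\ge0$ and have finitely many events in bounded time. Every solution has the following properties.
\begin{itemize}
\item[i)] If $f$ is convex, then $\int_0^\infty\|\dot\xb\|\,dt<\infty$, all $x_i(t)$ converge to one point $x^*\in\mathcal S$, and
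\[
f(x_i(t))-f^*\le t^{-1+o(1)}\qquad(t\to\infty).
\]
\item[ii)] If $f$ is $\mu$-PL, convex or not, then no gain falls below $1/(P\ln R)$, and for some $x^*\in\mathcal S$ and all $i$,
\[
\|x_i(t)-x^*\|=\mathcal O(e^{-\gamma t}),\qquad\gamma=(P\ln R)^{-4}.
\]
Here $P$ is a universal polynomial in $n,\|L\|,1/\lambda_2,L_f,1/\mu,M$ and $1/b$.
\end{itemize}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\hline
 & \cite[Theorem 2]{Ren}, as stated & Theorem~\ref{thm2}\\
\hline
Gains & common, from global constants & local, no constants needed\\
Compressors & common, properties i) and ii) & one per node, property i)\\
Graph & undirected & balanced directed\\
Local costs & $C^2$, Lipschitz gradient & Lipschitz gradient\\
Convex $f$ & convergence & convergence, rate $t^{-1+o(1)}$\\
Exponential rate & strongly convex $f$ & PL $f$\\
Messages & $q_i$ & $q_i$\\
\hline
\end{tabular}
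\caption{The two error state theorems.}
\end{table}

\begin{remark}\rm
The exponent $\gamma$ is inverse polynomial in quantities that no node knows. We do not claim that it is optimal, or that it beats the exponent of a well-tuned flow. The constants hidden in $\mathcal O(\cdot)$ and $o(1)$ can be very large, and in part i) they depend on $d$.
\end{remark}

\section{Examples}\label{sec4}

The following examples are consequences of the theorems; we report no simulations.

Take the least-squares costs $f_i(x)=\frac12(H_i^\top x-b_i)^2$ on a ring, as in \cite{Ren}. Their sum is PL even when the vectors $H_i$ do not span $\R^d$. Let some nodes use Top-$k$, and let the others send coordinates cyclically, each with its own period. By Theorem~\ref{thm2}.ii), Flow \eqref{flow} converges exponentially for every ring size and all periods. It also converges exponentially on the instance of Proposition~\ref{prop}.

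Next take $f_1(x)=\sqrt{1+x^4}+\sin x$ and $f_2(x)=-\sin x$. Neither cost is convex, and the sum is convex but not PL. Theorem~\ref{thm2}.i) applies, with no change to the flow.

\section{Conclusions}\label{sec5}

Exponential stability of each node's compressor is enough for distributed optimization, with no knowledge of the constants involved and no agreement on gains. For direct scalarized compression with strongly convex local costs, one inequality describes all universally valid gains. Self-tuning with accelerated rates, and over time-varying graphs, is left open.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop}}

Let $\phi(u)=\min\{1,(1+u^2)\operatorname{dist}(u,20\mathbb Z)\}$. This function is locally Lipschitz, and the set $\{\phi<1\}$ has finite measure. Put $\mathcal C(0,t)=0$ and
\[
\mathcal C(z,t)=\big(\tfrac12-\phi(u)\big)z,\qquad u=\ln|z|+t/2,\qquad z\neq0.
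\]
Then $\mathcal C$ is continuous and $|\mathcal C(z,t)|\le|z|/2$. Along a nonzero solution of $\dot z=-\mathcal C(z,t)$ we have $\dot u=\phi(u)$, so $u$ cannot cross $20\mathbb Z$. Hence $|z(t)|\le e^{20}e^{-(t-s)/2}|z(s)|$, and $\mathcal C$ is an ST compressor.

Since $\mathcal C$ is odd in $z$, the flow has solutions with $(x_1,v_1,\sigma_1)=-(x_2,v_2,\sigma_2)=(x,v,\sigma)$. Start from $x(0)=e^{20j+1}$ and $v(0)=\sigma(0)=0$, with $j$ a large integer. Set $z=x-\sigma$, $X=x/z$, $Y=v/z$ and $h=\dot x/z$. The equations become
\begin{align*}
h&=\alpha(\tfrac12+\phi)-(\alpha+\eta)X-\beta Y,&\dot u&=\phi+h,\\
\dot X&=h-(h+\phi-\tfrac12)X,&\dot Y&=-\beta(\tfrac12+\phi-X)-(h+\phi-\tfrac12)Y.
\end{align*}
Let $Z=|X|+|Y|$, and let $\Lambda(t)$ be the time spent in $\{\phi<1\}$ up to $t$. Work on the maximal interval on which $Z<2$ and $\Lambda<0.01$. There $|h|\le6\alpha$, so $z$ stays positive, and $\dot Z\le-Z/2+2(1-\phi)+22\alpha$. Therefore
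\[
Z(t)\le e^{-t/2}+44\alpha+2\Lambda(t)\le e^{-t/2}+0.064.
\]
For $t\le6$, $u$ stays in $[20j+1,20j+8]$, where $\phi=1$. For $t\ge6$ we have $Z\le1/8$, so $\dot u\ge h\ge\alpha(\frac12-2Z)\ge\alpha/4$. Thus $\Lambda$ is at most $4/\alpha$ times the measure of $\{\phi<1\}\cap[20j,\infty)$. This is below $0.005$ for large $j$, so the interval is $[0,\infty)$. For $t\ge6$ we have $\dot z/z\ge\phi-\frac12$, which gives $z\to\infty$. Finally $\dot x\ge\alpha z/4$ gives $x\to\infty$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm1}}

Put $\theta=\beta^2/\alpha$.

\emph{Proof of i).} Translate the minimizer to $0$. Let $w_i=\beta v_i+\eta\nabla f_i(0)$, so that $\sum_iw_i=0$ at all times. Define
\[
H(\xb)=\eta\sum_i\big(f_i(x_i)-f_i(0)-\nabla f_i(0)^\top x_i\big)-\tfrac\theta2\|\xb\|^2.
\]
As $\theta\le\eta\mu_0$, the function $H$ is convex and nonnegative, with $H(0)=0$ and an $\eta L_f$-Lipschitz gradient. Introduce the filters
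\[
\dot\yb=\theta(\nabla H(\xb)-\yb),\qquad
\dot Y=\theta\big(\xb^\top\nabla H(\xb)-H(\xb)-Y\big),\qquad\yb(0)=0,\quad Y(0)=0.
\]
The flow gives $\frac d{dt}(\wb+\theta\xb)=-\theta(\wb+\theta\xb+\nabla H(\xb))$. Hence $\wb+\theta\xb=\zeta-\yb$, where $\zeta(t)=e^{-\theta t}(\wb(0)+\theta\xb(0))$. With $\rho=\nabla H(\xb)-\yb$ we obtain
\begin{equation}\label{rho}
\dot\xb=-\alpha\mathcal L(t)\xb-\rho-\zeta,\qquad\sum_i(\rho_i+\zeta_i)=\eta\sum_i\nabla f_i(x_i).
\end{equation}

The affine map $\zb\mapsto\yb^\top\zb-Y$ is an average of tangent planes of $H$ and of the zero map, so it lies below $H$. Evaluating at $\zb=0$ and at $\zb=\xb-\rho/(\eta L_f)$ gives
\[
Y\ge0,\qquad Q:=H(\xb)-\yb^\top\xb+Y\ge\|\rho\|^2/(2\eta L_f).
\]
For $V=\frac12\|\xb\|^2+Y/\theta$, differentiation yields
\begin{equation}\label{Vdot}
\dot V=-\alpha\xb^\top\mathcal L(t)\xb-Q-\xb^\top\zeta.
\end{equation}

Let $I=[t,t+T]$ and $D=\int_I(\alpha\xb^\top\mathcal L\xb+Q+\|\zeta\|^2)$. Below, $C,c>0$ do not depend on $t$. Since $\mathcal L$ is bounded and positive semidefinite, \eqref{rho} gives $\int_I\|\dot\xb\|^2\le CD$. So $\xb$ varies by at most $C\sqrt D$ on $I$. Joint excitation, applied to $\zb=\xb(t)$, then gives $\|\xb_\perp\|^2\le CD$ on $I$.

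Choose $s\in I$ with $Q(s)+\|\zeta(s)\|^2\le D/T$. The second identity in \eqref{rho} gives $\|\nabla f(\bar x(s))\|^2\le CD$. By strong convexity, $\|\xb\|^2\le CD$ at $s$, and hence on $I$. It follows that $\|\yb(s)\|^2\le CD$ and $Y(s)\le Q(s)+\yb(s)^\top\xb(s)\le CD$. Integrating \eqref{Vdot} over $[s,t+T]$ and over $I$, and using Young's inequality, we get
\[
V(t+T)\le CD,\qquad V(t+T)-V(t)\le-\tfrac12D+C\int_I\|\zeta\|^2.
\]
Thus $(1+c)V(t+T)\le V(t)+Ce^{-2\theta t}$, and $V$ decays exponentially.

\emph{Proof of ii).} Let $a=\eta\mu_0<\theta$. Restrict $(\xb,\beta\vb)$ to an eigenvector of $L$ with eigenvalue $\lambda>0$. Its coefficients $(x,w)$ obey
\[
\dot x=-\alpha\lambda\psi\psi^\top x-w-ax,\qquad\dot w=\theta\alpha\lambda\psi\psi^\top x.
\]
Take $x,w$ in the plane of the first two coordinates, and let $\Pi$ be the projection onto the first axis. One period of $\psi$ has two stages, and both leave this plane invariant.

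In the first stage, $\psi$ runs through the other $d-2$ coordinate vectors, or is zero if $d=2$. As the length of the stage grows, its transition map tends to $(x,w)\mapsto(-w/a,w)$.

The second stage consists of pulses $\psi=\sqrt{A/h}\,u$ of duration $h$, with $u$ a unit vector in the plane. As $h\to0$ and then $A\to\infty$, the transition map of a pulse tends to the map that fixes $w+\theta x$ and projects $x$ onto the line $u^\perp$. Use in turn the lines at angles $j\pi/N$, $j=0,\dots,N$. The product of these projections is $-\cos^N(\pi/N)\Pi$, which tends to $-\Pi$.

The transition map over one period can therefore be made arbitrarily close to
\[
(x,w)\mapsto\big(\Pi w/a,\ (1-\theta/a)w-(\theta/a)\Pi w\big).
\]
This map has the eigenvalue $1-2\theta/a<-1$. By continuity of the spectral radius, some finite choice of the parameters, with $N\ge2$, has an unbounded solution. The resulting $\psi$ is bounded and periodic, and its values span $\R^d$, so it is PE. If $x$ were bounded, then $\frac d{dt}(w+\theta x)=-\theta(w+\theta x)+\theta(\theta-a)x$ would make $w$ bounded too. Hence $x$ is unbounded.\hfill$\square$

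\subsection{Two Lemmas}

The first lemma is the only place where the compressors enter. Let $\eb=\xb-\boldsymbol\sigma$, $\bar h=\max\{1,\ln(2M)/b\}$ and $b_0=(\ln2)/\bar h$.

\begin{lemma}\label{hold}
Solutions of \eqref{flow} exist for all $t\ge0$ and have finitely many events in bounded time. Moreover $\|e_i\|\le4ME$ for all $i$, where $\dot E=-b_0E+\|\dot\xb\|$ and $E(0)=R$.
\end{lemma}

\emph{Proof.} Write $h_l=h_{i,l}$. Between samples, $x_i(h_l)-\sigma_i$ solves the unforced system of Definition~\ref{def}. Hence $1\le h_{l+1}-h_l\le\bar h$. Given $\boldsymbol\sigma$, the equations for $(\xb,\vb)$ are Lipschitz with linear growth, uniformly in the levels. So $\xb$ has bounded length on bounded intervals. Leaving level $k$ before time $T_k$ requires length $N_k$, so level changes cannot accumulate.

The sampling rule and Definition~\ref{def}.i) give, for $t\in[h_l,h_{l+1}]$,
\[
\|e_i(h_{l+1})\|\le\tfrac12\|e_i(h_l)\|+\int_{h_l}^{h_{l+1}}\|\dot x_i\|,\qquad
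\|e_i(t)\|\le M\|e_i(h_l)\|+\int_{h_l}^t\|\dot x_i\|.
\]
Unroll the first inequality and insert it in the second. Motion at a time $s\in[h_j,h_{j+1}]$, $s\le t$, receives weight at most $M2^{j+1-l}$. This is at most $4Me^{-b_0(t-s)}$, because $t-s\le(l+1-j)\bar h$. Likewise $\|e_i(0)\|\le R$ receives weight $M2^{-l}\le2Me^{-b_0t}$.\hfill$\square$

\medskip
The second lemma recasts two known length arguments in Lyapunov form. They are the \L ojasiewicz argument for PL functions and the mean-width argument of \cite{MP,DDDL} for convex ones. Smoothness gives $\|\nabla f\|^2\le2nL_f(f-f^*)$, so $\sqrt{2(f-f^*)/(nL_f)}$ is always $1$-Lipschitz.

\begin{lemma}\label{width}
Let $f$ be convex or $\mu$-PL. There are $c_0>0$ and a $1$-Lipschitz function $W\ge0$, vanishing on $\mathcal S$, such that every absolutely continuous curve with $\dot z=-\kappa\nabla f(z)+\zeta(t)$, $\kappa>0$, satisfies
\[
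\tfrac d{dt}W(z)\le-c_0\kappa\|\nabla f(z)\|+\|\zeta\|.
\]
In the PL case one can take $c_0=\sqrt{\mu/(nL_f)}$ and $W\le\|\nabla f\|/\sqrt{\mu nL_f}$.
\end{lemma}

\emph{Proof.} In the PL case take $W=\sqrt{2(f-f^*)/(nL_f)}$. Use the chain rule off $\mathcal S$ and the Lipschitz bound on $\mathcal S$.

In the convex case let $\varphi_t$ be the gradient flow of $f$. It is nonexpansive and fixes $\mathcal S$. With the uniform probability measure on the unit sphere, put
\[
W(z)=\int\sup_{t\ge0}u^\top\varphi_t(z)\,du.
\]
Then $W$ is $1$-Lipschitz and vanishes on $\mathcal S$, and $W(z)\ge\int u^\top z\,du=0$.

Fix $z\notin\mathcal S$ and let $\xi_t=\varphi_t(z)-z$. For $h\le t$, convexity gives
\[
\tfrac d{dh}\tfrac12\|\xi_t-\xi_h\|^2\le f(\varphi_t(z))-f(\varphi_h(z))\le0.
\]
So $\|\xi_t-\xi_h\|\le\|\xi_t\|$, which implies $\xi_h^\top\xi_t\ge0$ and $\|\xi_h\|\le2\|\xi_t\|$. Let $y$ be the point of least norm in the closed convex hull of the directions $\xi_t/\|\xi_t\|$, $t>0$. These directions have pairwise nonnegative inner products, so Carath\'eodory's theorem gives $\|y\|\ge2\delta$, where $\delta=1/(2\sqrt{d+1})$. Minimality gives $y^\top\xi_t\ge\|y\|^2\|\xi_t\|$.

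Hence every unit vector $u$ within distance $\delta$ of $-y/\|y\|$ satisfies $u^\top\xi_t\le-\delta\|\xi_t\|$ for all $t$. For such $u$, restricting the supremum to $t\ge h$ lowers it by at least $\delta\|\xi_h\|/2$. For other $u$ the restriction cannot raise it. Thus
\[
W(\varphi_h(z))\le W(z)-c_0\|\varphi_h(z)-z\|,
\]
where $c_0$ is $\delta/2$ times the measure of this spherical cap. The inequality is trivial on $\mathcal S$. To conclude, use $z(t+h)=\varphi_{\kappa h}(z(t))+h\zeta(t)+o(h)$ and the Lipschitz bound.\hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}

Assume $L_f\ge1$ without loss of generality. The letters $C$ and $1/c$, with or without subscripts, denote positive constants bounded by universal polynomials in $n,\|L\|,1/\lambda_2,L_f,M,1/b,1/c_0$ and, in case ii), $1/\mu$. The letter $K$ denotes a constant whose logarithm is so bounded. None of these depends on $k$ or $t$. We call $k\ge3$ \emph{large} if $2^k\ge C\ln R$, where $C$ is increased finitely many times below.

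Let $t_k$ be the first time at which some node reaches level $k$. Let $s_k$ be the first time at which all nodes are at level $k$, or $t_{k+1}$ if this does not happen before $t_{k+1}$. Then $t_k\le s_k\le t_{k+1}\le\infty$. Put
\[
\ell(t)=\int_0^t\|\dot\xb\|,\qquad\Gamma=\|\nabla f(\bar x)\|,\qquad
\chi_k(t)=\sum_{i\text{ below level }k\text{ at time }t}\|\dot x_i(t)\|.
\]
Define a fading record of past motion by
\[
\dot m_k=-\tfrac124^{-k}m_k+\|\dot\xb\|,\qquad m_k(0)=R.
\]
In Steps 1--3 we fix a large $k$, put $\ep=2^{-k}$, and work on $[0,t_{k+1})$, where all $\ep_i\ge\ep$. The letter $m$ stands for either $m_k$ or $m_{k+1}$. In both cases $\dot m=-\lambda m+\|\dot\xb\|$ with $\ep^2/8\le\lambda\le\ep^2/2$.

\medskip
\emph{Step 1: past motion bounds all residuals.} Let $\pb=\Lb\xb$ and $r_i=\ep_i(v_i+g_i)$. We claim that
\begin{equation}\label{res}
\|\eb\|+E+\|\rb\|+\|\pb\|+\|\xb_\perp\|+\ep\Gamma\le Cm.
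\end{equation}
Since $\lambda\le b_0$, we have $E\le m$, and Lemma~\ref{hold} bounds $\eb$. Between level changes,
\begin{equation}\label{xr}
\dot x_i=-\ep_ip_i+\ep_i(\Lb\eb)_i-\ep_i^2r_i,\qquad
\dot r_i=-\ep_i^2r_i-\dot x_i+\ep_i\dot g_i,
\end{equation}
where $\|\dot g_i\|\le L_f\|\dot x_i\|$. At a level change $r_i$ is halved. As $\ep_i^2\ge\lambda$, comparison gives $\|r_i\|\le(1+L_f)m$.

By the first identity in \eqref{xr},
\[
\dot p_i=(\Lb\dot\xb)_i=-\ep_ip_i+(\Lb\dot\xb)_i-\dot x_i+\ep_i\big((\Lb\eb)_i-\ep_ir_i\big).
\]
So $\frac d{dt}\|p_i\|\le-\ep_i\|p_i\|+C_1(\|\dot\xb\|+\ep_im)$ for some $C_1\ge\|L\|$. Since $\lambda\le\ep_i/2$, this implies
\[
\tfrac d{dt}(\|p_i\|-2C_1m)\le-\ep_i(\|p_i\|-2C_1m).
\]
The initial value is negative, so $\|p_i\|\le2C_1m$. Next, $\|\xb_\perp\|\le\|\pb\|/\lambda_2$. Finally, the equation for $v_i$ contains no gain, so $\sum_iv_i=0$ at all times. Hence $\sum_ig_i=\sum_ir_i/\ep_i$, and $\Gamma\le\|\sum_ig_i\|+C\|\xb_\perp\|\le Cm/\ep$. This proves \eqref{res}.

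\medskip
\emph{Step 2: the nodes at level $k$ form a stable system.} Let $B(t)$ be the set of these nodes. It only grows, so it takes at most $n+1$ values, possibly including $\emptyset$. Consider an interval on which $B$ is constant, and let $A=\mathrm V\setminus B$.

If $B\ne\mathrm V$, put $\xi=\pb_B+\ep\rb_B$. Then
\[
\dot\xb_B=-\ep\xi+\ep(\Lb\eb)_B,\qquad
\dot\xi=\Lb_{BB}\dot\xb_B+\Lb_{BA}\dot\xb_A+\ep\dot\rb_B.
\]
Extend $\xi$ by zeros to $\zb\in\R^{nd}$. At least one block of $\zb$ vanishes, so Cauchy--Schwarz gives $\|\zb_\perp\|^2\ge\|\zb\|^2/n$. Thus $\xi^\top\Lb_{BB}\xi\ge\nu\|\xi\|^2$, where $\nu=\min\{1,\lambda_2/n\}$.

If $B=\mathrm V$, put $\xi=\pb+\ep\rb_\perp$. The graph is balanced, so $\xi=\xi_\perp$ and $\xi^\top\Lb\xi\ge\nu\|\xi\|^2$. In this case
\[
\dot\xb=-\ep\xi+\ep\Lb\eb-\ep^3\mathbf 1_n\otimes\bar g,\qquad
\dot\xi=-\ep\Lb\xi+\ep\Lb^2\eb+\ep\dot\rb_\perp,
\]
and $\|\bar g-\nabla f(\bar x)/n\|\le Cm$ by \eqref{res}.

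Let $u=\chi_k$ before $s_k$, and $u=\ep^3\Gamma$ from $s_k$ on. By \eqref{res} and \eqref{xr}, $\|\dot\rb_B\|\le C(\ep^2m+\|\dot\xb\|)$. Together with $\|\eb\|\le CE$, this gives in both cases
\begin{align}
\|\dot\xb\|&\le\ep\|\xi\|+C(\ep E+\ep^3m+u),\label{speed}\\
\tfrac d{dt}\|\xi\|&\le-\nu\ep\|\xi\|+C\ep\|\dot\xb\|+C(\ep E+\ep^3m+u).\notag
\end{align}
Set $U=\|\xi\|+\frac\nu4(m+E)$. By \eqref{res}, $cm\le U\le Cm$. Moreover,
\[
\dot U\le-\nu\ep\|\xi\|-\tfrac\nu4(\lambda m+b_0E)+(\tfrac\nu2+C\ep)\|\dot\xb\|+C(\ep E+\ep^3m+u).
\]
For large $k$ we have $\frac\nu2+C\ep\le\frac{3\nu}4-\frac\nu8$. Bound $\frac{3\nu}4\|\dot\xb\|$ by \eqref{speed}, and absorb $C\ep E$ and $C\ep^3m$ into the negative terms. The result is
\begin{equation}\label{Udot}
\dot U\le-c_1(\ep^2U+\|\dot\xb\|)+Cu.
\end{equation}
Multiply by $e^{\gamma t}$, with $0\le\gamma\le c_1\ep^2$, and integrate over each interval of constant $B$. The function $m$ is continuous and comparable to $U$, so chaining the at most $n+1$ intervals costs a factor $C^{n+1}$. For finite $0\le s\le t\le t_{k+1}$ we obtain
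\begin{equation}\label{key}
e^{\gamma t}m(t)+\int_s^te^{\gamma\tau}\|\dot\xb\|\,d\tau\le
K\Big(e^{\gamma s}m(s)+\int_s^te^{\gamma\tau}u\,d\tau\Big).
\end{equation}

\medskip
\emph{Step 3: equal gains give descent.} On $[s_k,t_{k+1})$ we have
\begin{equation}\label{mean}
\dot{\bar x}=-\ep^3\bar g=-\tfrac{\ep^3}n\nabla f(\bar x)+\zeta,\qquad\|\zeta\|\le C\ep^3U.
\end{equation}
Lemma~\ref{width} gives $\frac d{dt}W(\bar x)\le-c_0\ep^3\Gamma/n+C\ep^3U$. Add $c_2$ times \eqref{Udot}, with $c_2$ so small that $c_2Cu\le c_0\ep^3\Gamma/(2n)$. For large $k$, the function $\Psi=W(\bar x)+c_2U$ then satisfies
\begin{equation}\label{Psi}
\dot\Psi\le-c_3\big(\|\dot\xb\|+\ep^2U+\ep^3\Gamma\big)\qquad\text{on }[s_k,t_{k+1}).
\end{equation}

\medskip
\emph{Step 4: high levels are not left early.} By the gain rule, a node travels at most $N_j$ at level $j$. The part of this motion after time $T_j$, weighted by $e^{\gamma_jt}$, is at most $1$. Summing over the nodes and over $j<k$ gives
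\begin{equation}\label{budget}
\int_0^\infty\chi_k\le2nN_{k-1},\qquad\int_{T_{k-1}}^\infty e^{\gamma_{k-1}t}\chi_k\,dt\le nk.
\end{equation}
Since $\gamma_jT_j\ge4^j$, these bounds imply
\begin{equation}\label{budget2}
\int_0^\infty e^{\gamma_{k-1}t}\chi_k\,dt\le3n\,e^{2\gamma_{k-1}T_{k-1}}.
\end{equation}
By \eqref{key} with $\gamma=0$, we have $m+\ell\le K(R+N_{k-1})$ up to time $s_k$. Also $W(\bar x)\le R+\ell$. So \eqref{Psi} extends the bound on $\ell$ up to $t_{k+1}$. As $N_k=N_{k-1}^2$, for all large $k$ we get
\begin{equation}\label{late}
\ell(t_{k+1})\le K(R+N_{k-1})\le N_k/2,\qquad\text{and hence}\qquad t_{k+1}\ge T_k.
\end{equation}

\medskip
\emph{Proof of ii).} Here $W\le C\Gamma$, so \eqref{Psi} gives $\dot\Psi\le-c\ep^3\Psi-c_3\|\dot\xb\|$. If $s_k<t_{k+1}$, then \eqref{res} gives $\Psi(s_k)\le C2^km(s_k)$. For large $k$, the number $\gamma_{k-1}=16\ep^4$ is below both $c\ep^3$ and $c_1\ep^2$. Use \eqref{key} and \eqref{budget2} up to $s_k$, and the inequality for $\Psi$ afterwards. This yields
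\begin{equation}\label{expo}
\int_0^{t_{k+1}}e^{\gamma_{k-1}t}\|\dot\xb\|\,dt\le K2^kR\,e^{2\gamma_{k-1}T_{k-1}}.
\end{equation}
Now $\gamma_{k-1}=16\gamma_k$ and $T_{k-1}\le T_k/64$. For large $k$ it follows that
\[
\int_{T_k}^{t_{k+1}}e^{\gamma_kt}\|\dot\xb\|\,dt\le K2^kR\,e^{-14\gamma_kT_k}<\tfrac12.
\]
Together with \eqref{late}, this gives $\int_0^{t_{k+1}}\omega_k\|\dot\xb\|<1$. So no node can leave level $k$, and $t_{k+1}=\infty$.

By \eqref{expo}, $\xb$ converges with exponent $\gamma_{k-1}$, and $m\to0$. By \eqref{res}, the limit is $\mathbf 1_n\otimes x^*$ with $\nabla f(x^*)=0$. The PL inequality gives $x^*\in\mathcal S$. The smallest large $k$ satisfies $2^k\le P\ln R$, which gives the stated bounds on the gains and on the exponent.

\medskip
\emph{Proof of i).} From now on, $C$ and the meaning of ``large'' may depend arbitrarily on the problem data and on $R$. Suppose first that $t_{k+1}=\infty$ for some $k$, which we may take large. Then $\|\dot\xb\|\le\chi_{k+1}$, so \eqref{budget2} gives exponential convergence. By \eqref{res} and convexity, the limit is a common minimizer, and all claims follow. We may therefore assume that every $t_k$ is finite.

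\emph{Finite length.} Apply \eqref{key} at level $k-1$, with $m=m_k$, $s=0$, $t=t_k$ and $\gamma=c_14^{1-k}$. For large $k$ we have $\gamma\ge\gamma_{k-2}$, and $t_k\ge T_{k-1}$ by \eqref{late}. Using \eqref{budget2} and $\Gamma\le C(1+\ell)$, we find
\[
m_k(t_k)\le Ce^{-\gamma_{k-2}(T_{k-1}-2T_{k-2})}+C\,\frac{8^{-k}}{\gamma}\sup_{[0,t_k]}\Gamma
\le C2^{-k}(1+\ell(t_k)).
\]
By \eqref{budget}, $\int_{t_k}^\infty\chi_k\le nk\exp(-4^{k-1})$. So \eqref{key} at level $k$, with $\gamma=0$, gives
\[
m_k(s_k)+\ell(s_k)-\ell(t_k)\le C2^{-k}(1+\ell(t_k)).
\]
Let $J=1+W(\bar x)+c_3\ell$. On $[t_k,s_k]$ it increases by at most $(1+c_3)(\ell(s_k)-\ell(t_k))$. On $[s_k,t_{k+1}]$ it increases by at most $Cm_k(s_k)$, by \eqref{Psi}. Hence
\[
J(t_{k+1})\le(1+C2^{-k})J(t_k)
\]
for all large $k$. The product of these factors is finite and $t_k\to\infty$. Therefore $\ell(\infty)<\infty$, and $\xb$ converges.

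\emph{Rate and limit.} Let $t\in[t_k,t_{k+1})$ with $k$ large. Put $\Delta=f(\bar x)-f^*$ and $Z=\Delta+m_k^2$. The trajectory is bounded, so convexity and \eqref{res} give $\Delta\le C\Gamma\le C2^km_k$ on $[0,t]$. Finite length gives $m_k\le C$ and $\int_0^\infty m_k\le C4^k$. Thus
\begin{equation}\label{intZ}
\int_0^tZ\le C8^k.
\end{equation}

Fix $s\in[t/2,t]$ and cut $[s,t]$ at $s_{k-1}$, $t_k$ and $s_k$. This gives at most four pieces. We use Steps 1--3 with $m=m_k$, at level $k-1$ before $t_k$ and at level $k$ afterwards.

On a piece inside $[s_{k-1},t_k]$ or $[s_k,t_{k+1}]$, all gains equal a common $\ep$. There \eqref{Udot} and \eqref{mean} give, for large $k$,
\[
\tfrac d{dt}(\Delta+U^2)\le-\ep^3\Gamma^2/n+C\ep^3\Gamma U-2c_1\ep^2U^2\le0.
\]
So $Z$ grows by at most a factor $C$ across such a piece.

On the other two pieces the input $u$ is $\chi_{k-1}$ or $\chi_k$, respectively. Since $t/2\ge T_{k-2}$ and $t_k\ge T_{k-1}$, \eqref{budget} bounds its integral by $\delta=nk\,e^{-\gamma_{k-1}t/2}$. Apply \eqref{key} with $\gamma=0$, and recall that $\sqrt{f-f^*}$ is Lipschitz. The final value of $Z$ on such a piece is then at most $C$ times its initial value, plus $C\delta^2$.

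Altogether $Z(t)\le C(Z(s)+\delta^2)$. Averaging over $s\in[t/2,t]$ and using \eqref{intZ} gives
\[
Z(t)\le C8^k/t+Ck^2\exp(-16^{1-k}t).
\]
Since $t\ge T_{k-1}\ge(k-1)!$, we have $2^k=t^{o(1)}$. Hence $Z(t)\le t^{-1+o(1)}$. Finally, \eqref{res} gives $\|\xb_\perp\|^2\le CZ$, and so $f(x_i)-f^*\le CZ$. This proves the rate and shows that the limit is a common minimizer.\hfill$\square$

\end{document}
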